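# Deep Equals Shallow Only for the $\ell^2$ Penalty in Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the last layer of a wide random ReLU network is trained, with an $\ell^2$ penalty, the resulting function space on the sphere $\mathbb S^{d-1}$ does not depend on depth, up to parity. We ask whether the same holds for an $\ell^p$ penalty with $1<p\le\infty$, and show that for $d\ge3$ it fails for every $p\neq2$. Depth enlarges the space when $p>2$. When $p<2$, where the penalty is meant to provide adaptivity, depth loses functions. For $d\ge 6$, two-layer features with norm budget $R$ approximate a single neuron at the rate $R^{-\frac{3}{d-1}\cdot\frac{p}{2(p-1)}}$, whereas deeper features achieve exactly the kernel rate $R^{-\frac3{d-1}}$ for all $p$. Likewise, a bounded $\ell^1$ budget requires polynomially many shallow features but stretched-exponentially many deep ones. Our main result is a moment inequality for the ReLU of a rough Gaussian field, tested against oscillating functions.

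## 1 Introduction

Networks with random hidden weights are among the few deep models whose approximation properties can be described exactly. With an $\ell^2$ penalty on the output weights they are kernel methods. Bietti and Bach (2021) showed that for the ReLU, the corresponding reproducing kernel Hilbert space (RKHS) is the same Sobolev space at every depth, up to parity.

For two-layer networks, the choice of penalty matters a great deal. An $\ell^1$ penalty adapts to single neurons and to functions of a few linear projections, which kernels cannot do (Bach, 2017). Penalties with $1<p<2$ retain part of this advantage and remain tractable (Celentano et al., 2021). For $p\ne2$, however, the function space depends on the whole law of the features and not only on their kernel. Eigenvalue decays therefore cannot tell us whether deep and shallow features are still interchangeable.

We show that they are not. A shallow feature has its kink on a great sphere. A small fraction of such features align with a given neuron along its entire kink, and a penalty with $p<2$ can select them. A deep feature has its kink on a rough random hypersurface. We prove that in large enough dimension, its correlation with the high frequencies of the neuron has all its moments of the same order, so there are no exceptional features to select.

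**Related work.** Depth-independence of the RKHS is due to Bietti and Bach (2021) and, for the tangent kernel, also to Chen and Xu (2021). Holzmüller and Schölpple (2025) extended it to many other activations. The class with $p=\infty$ goes back to Rahimi and Recht (2008). General $p$ is studied by Celentano et al. (2021) and Chen et al. (2023), whose dual viewpoint we adopt. These works do not compare depths. Takhanov (2024) studies deep random features through their RKHS, and Bosch et al. (2023) allow other penalties in a proportional high-dimensional limit.

The single-neuron lower bounds of Yehudai and Shamir (2019) concern growing dimension and already apply to shallow features. Ours hold in fixed dimension and separate deep features from shallow ones. When all layers are trained, norm-based ReLU classes grow with depth (e.g., Chen, 2023), in contrast to what we find for $p<2$.

Our proof borrows the moment method for local times based on local nondeterminism (Berman, 1973; Pitt, 1978). Bump functions were used to establish that property on the sphere by Lan et al. (2018).

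## 2 Review of Random Features with $\ell^p$ Penalties

Throughout, $d\ge3$ and $\mathbb S=\mathbb S^{d-1}$ carries its uniform probability measure. We set
$$n=d-1,\qquad s=\frac{n+3}2,\qquad \gamma=\frac{n+2}2,\qquad \frac1p+\frac1q=1 .$$
We write $\|\cdot\|_q$ for moments of random variables, $\|\cdot\|_{L^q}$ for norms on $\mathbb S$, and $\Pi_\ell$ for the projection onto spherical harmonics of degree $\ell$.

### 2.1 Features of wide networks

Let $\sigma(u)=\sqrt2\max(u,0)$ and $\kappa_1(u)=\frac1\pi\big(u(\pi-\arccos u)+\sqrt{1-u^2}\big)$. Define $\kappa^1(u)=u$ and $\kappa^L=\kappa_1\circ\kappa^{L-1}$.

Consider an $L$-layer network with Gaussian weights whose first $L-2$ hidden layers are infinitely wide. The pre-activations of its last hidden layer are independent copies $g_1,\dots,g_m$ of a centered Gaussian field $g$ with covariance $\kappa^{L-1}(x^\top x')$ (Lee et al., 2018). The network computes $\frac1m\sum_j a_j\sigma(g_j(x))$. For $L=2$, we have $g(x)=w^\top x$ with $w\sim\mathcal N(0,I)$.

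The features $\sigma(g)$ have kernel $\kappa^L$, whose RKHS we denote by $\mathcal H^L$. By Bach (2017) and Bietti and Bach (2021, Corollary 2), for $L\ge2$ its eigenvalues satisfy
$$\mu_\ell\lesssim(1+\ell)^{-2s}\ \text{ for all }\ell,\qquad \mu_\ell\gtrsim(1+\ell)^{-2s}\ \text{ for even }\ell. \tag{1}$$
For $L\ge3$ the lower bound also holds for odd $\ell$. (Small $\ell$ are included because, for nonnegative Taylor coefficients, $\mu_{\ell+2}>0$ implies $\mu_\ell>0$.) Thus $\mathcal H^L$ is the Sobolev space $H^s$ for $L\ge3$, while $\mathcal H^2$ is spanned by the even functions of $H^s$ and the linear functions.

For $L\geq3$, the covariance of the field $g$ itself therefore satisfies (1).

### 2.2 Function spaces and duality

For $1<p\le\infty$, the infinite-width model with an $\ell^p$ penalty is
$$\mathcal F_p^L=\big\{f=\mathbb E[a\,\sigma(g(\cdot))]:\ \|a\|_p<\infty\big\},$$
where $a$ is a function of $g$. The norm of $f$ is the infimum of $\|a\|_p$ over its representations. These are Banach spaces embedded in $C(\mathbb S)$. They decrease with $p$, and $\mathcal F_2^L=\mathcal H^L$.

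For a test function $\nu$, put $X(\nu)=\langle\sigma(g),\nu\rangle$. Then
$$\sup\big\{\langle f,\nu\rangle:\ \|f\|_{\mathcal F_p^L}\le1\big\}=\|X(\nu)\|_q. \tag{2}$$
Comparing penalties thus amounts to comparing moments of $X(\nu)$.

## 3 Main Result and Applications to Deep Random Features

### 3.1 Statement of the main theorem

For $k=1,2,4,\dots$, let $P_k$ be the smooth Littlewood–Paley projection onto degrees of order $k$ (Appendix A). We measure how spread out a function is by its Morrey norm
$$\|\nu\|_{M^\alpha}^2=\sup_{x\in\mathbb S,\ \rho>0}\rho^{-\alpha}\int_{B(x,\rho)}\nu^2 .$$
This is comparable to $\|\nu\|_{L^2}^2$ when $\nu^2$ is spread evenly along a fixed submanifold of dimension $\alpha$.

**Theorem 1 (Moments of deep features).** *Let $L\ge3$ and $n/2\le\alpha\le n$. Set*
$$\Lambda(k)=\begin{cases}1&\text{if }\alpha>\gamma,\\ \log 2k&\text{if }\alpha=\gamma,\\ k^{2(\gamma-\alpha)/3}&\text{if }\alpha<\gamma.\end{cases}$$
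*There is a constant $C=C(d,L,\alpha)$ such that for all $2\le q<\infty$ and all smooth $\nu$,*
$$\|X(\nu)\|_q\le Cq^C\Big(\sum_k k^{-2s}\,\Lambda(k)^{1-2/q}\,\|P_k\nu\|_{M^\alpha}^2\Big)^{1/2}.$$

Since $\mathcal H^L=H^s$, we have $\|X(\nu)\|_2^2\asymp\sum_kk^{-2s}\|P_k\nu\|_{L^2}^2$. The theorem therefore says that all moments are comparable to the second one when the test function is spread over more than $\gamma=(d+1)/2$ dimensions.

The threshold has a geometric interpretation. At scale $\rho$, the field $g$ deviates from its tangent plane by about $\rho^{3/2}$. Its zero set is tangent to a prescribed hyperplane at that scale with probability about $\rho^{3/2}\rho^{(n-1)/2}=\rho^\gamma$. A set of dimension $\alpha$ offers $\rho^{-\alpha}$ places for this to happen, so tangencies stop being rare when $\alpha>\gamma$. The proof is given in Appendix B.

**Proposition 2 (Sharpness).** *Let $L\geq 3$, $0\le\alpha\le n-1$ and $2\le q<\infty$. For every large dyadic $k$, there is $\nu\neq0$ with degrees in $(k/2,2k)$ such that*
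$$\|X(\nu)\|_q\gtrsim k^{-s}\,k^{\frac{\gamma-\alpha}3-\frac{2\gamma}{3q}}\,\|\nu\|_{M^\alpha}.$$

Taking $q$ large shows that for $d\ge5$, neither the threshold $\gamma$ nor the power in $\Lambda$ can be lowered.

### 3.2 Consequences for ReLU networks

We first locate the deep spaces among Sobolev spaces. Proposition 2 and the corollaries below are proved in Appendix C.

**Corollary 3 (Deep spaces).** *Let $L\ge3$.*

*(a) If $2\le p\le\infty$ and $L\ge4$, then $\mathcal F_p^L=H^s$. For $L=3$, the two spaces contain the same even functions.*

*(b) If $1<p<2$, then $H^s\subsetneq\mathcal F_p^L\subset W^{s-\varepsilon,p}$ for every $\varepsilon>0$.*

Part (a) follows from the theorem of Bietti and Bach by a short symmetry argument. Part (b) says that however close $p$ is to $1$, deep features only represent functions with almost $d/2+1$ derivatives.

**A single neuron.** Let $f_*(x)=\sigma(x_d)$ and
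$$\mathrm{err}_p^L(R)=\inf\big\{\|f_*-f\|_{L^2}:\ \|f\|_{\mathcal F_p^L}\le R\big\}.$$

**Corollary 4 (Deep equals shallow only for $p=2$).** *Let $1<p\le\infty$ and $L\ge3$. As $R\to\infty$,*
$$\mathrm{err}_p^2(R)\asymp R^{-3q/(2n)},\qquad\text{while}\qquad \mathrm{err}_p^L(R)\asymp R^{-3/n}\quad\text{if }d\ge6\text{ or }p\ge2.$$
*If $d\le5$ and $p<2$, then $\mathrm{err}_p^L(R)\gtrsim R^{-3/(2\beta)-\varepsilon}$ for every $\varepsilon>0$, where*
$$\beta=\frac n2-\frac{4-n}3\Big(\frac12-\frac1q\Big)>\frac nq .$$
*Consequently, in every dimension $d\ge3$:*

- *for $p<2$, some even function lies in $\mathcal F_p^2$ but not in $\mathcal F_p^L$;*
- *for $p>2$, some even function lies in $\mathcal F_p^L$ but not in $\mathcal F_p^2$, and $\mathcal F_p^2\subsetneq\mathcal F_p^L$.*

As $p\downarrow1$, the shallow exponent tends to infinity. For $d\geq6$, the deep exponent does not change at all.

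**Functions of a few projections.** The loss of adaptivity is not specific to one neuron. For the following class we can identify the deep space exactly.

**Corollary 5 (No adaptivity to linear structure).** *Let $L\ge3$, $1<p<2$ and $d\ge2r+4$. Let $f(x)=\varphi(Ux)$, where $U\in\mathbb R^{r\times d}$ has orthonormal rows and $\varphi$ has compact support in the open unit ball. Then*
$$f\in\mathcal F_p^L\iff f\in H^s .$$
*In contrast, $\mathcal F_p^2$ contains functions of this form, with $r=1$, that are not in $H^s$.*

**Finitely many features.** The constant in Theorem 1 is polynomial in $q$, which lets us treat the Lasso as well.

**Corollary 6 (Lasso).** *Let $d\ge6$, $L\ge3$, $R\ge1$ and $m\ge2$. With probability at least $1-1/m$, every $f=\frac1m\sum_ja_j\sigma(g_j)$ with $\frac1m\sum_j|a_j|\le R$ satisfies*
$$\|f_*-f\|_{L^2}\ge C^{-1}R^{-3/n}(\log 2m)^{-C},\qquad C=C(d,L).$$
*For $L=2$, with the same probability, the budget $R=1$ already gives error $O\big((\log m/m)^{1/n}\big)$.*

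At a fixed budget, accuracy $\delta$ is thus reached with $O(\delta^{-n}\log\frac1\delta)$ shallow features, but requires $\exp(\delta^{-\Omega(1)})$ deep ones.

### 3.3 Extensions to other networks

The proof of Theorem 1 only uses that $g$ is an isotropic Gaussian field satisfying (1). It is also uniform in the position of the kink, because the level $c$ in Lemma 9 is arbitrary. Writing $\sigma'$ as a constant plus a superposition of steps, the theorem extends to any activation whose second derivative is a finite measure.

Holzmüller and Schölpple (2025) establish (1) for ReLU, leaky ReLU and SELU networks with random biases. Theorem 1 and the deep lower bounds in Corollaries 4 and 6 therefore hold for these networks too.

## 4 Discussion

The equivalence between deep and shallow random ReLU features is a property of their second moments. Under other penalties the two models differ, and depth can remove the benefit of a sparsity-inducing penalty entirely.

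Our constants depend on $d$ and $L$, and the inner layers are infinitely wide. For $p<2$, we have not described $\mathcal F_p^L$ completely, nor shown that it is the same for all $L\ge3$. We also have not proved upper bounds matching Corollary 4 when $d\le5$ and $p<2$.

## A Background on Spherical Harmonics

The polynomial inequalities and the kernel estimate (4) below are standard (Dai and Xu, 2013).

**Polynomials.** If $\phi$ has degree at most $t$, with $t\ge1$, the Bernstein and Nikolskii inequalities give
$$\|\phi\|_{H^j}\lesssim t^j\|\phi\|_{L^2},\qquad \|\phi\|_{C^j}\lesssim t^j\|\phi\|_{L^\infty},\qquad \|\phi\|_{L^p}\lesssim t^{n/q}\|\phi\|_{L^1}.$$
A harmonic $Y$ of degree $\ell$ satisfies $\|Y\|_{L^\infty}^2\lesssim(1+\ell)^{n-1}\|Y\|_{L^2}^2$.

Write $g=\sum\sqrt{\mu_\ell}\,Z_{\ell j}Y_{\ell j}$ with independent standard Gaussians $Z_{\ell j}$. Under (1), at any point and in smooth local coordinates,
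$$\operatorname{Var}\big(\partial^\beta\Pi_\ell g\big)\lesssim(1+\ell)^{2|\beta|-4}. \tag{3}$$
By Kolmogorov's criterion, $g$ is almost surely $C^1$.

**Multipliers.** Let $\psi$ be smooth on $[0,\infty)$, constant on $[0,1/4]$ and zero beyond $4$. The kernel $\mathcal K$ of $\sum_\ell\psi(\ell/k)\Pi_\ell$ satisfies, for every $M$,
$$|\mathcal K(x,y)|\lesssim k^n\big(1+k\operatorname{dist}(x,y)\big)^{-M}. \tag{4}$$
Its derivatives of order $j$ satisfy the same bound multiplied by $k^{2j}$. The constants involve finitely many derivatives of $\psi$.

These operators are bounded on $M^\alpha$ for $0\le\alpha\le n$, uniformly in $k$. Indeed, put $\bar\rho=\max(\rho,1/k)$. Cauchy–Schwarz, (4) and a sum over dyadic annuli give
$$\int_{B(x,\rho)}|\mathcal K\nu|^2\lesssim\Big(\frac\rho{\bar\rho}\Big)^n\int\frac{\nu(y)^2\,dy}{(1+\operatorname{dist}(x,y)/\bar\rho)^{n+1}}\lesssim\rho^\alpha\|\nu\|_{M^\alpha}^2 .$$

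Fix a smooth nonincreasing $\eta_0$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let $\eta(u)=\eta_0(u)-\eta_0(2u)$. The operator $P_1$ has multiplier $\eta_0(\ell)$, and $P_k$ has multiplier $\eta(\ell/k)$ for $k\ge2$. Thus $\sum_kP_k$ is the identity.

**The neuron.** By (1) for $L=2$, we have $\|\Pi_\ell f_*\|_{L^2}^2\asymp(1+\ell)^{-4}$ for even $\ell$. The odd part of $f_*$ is linear.

Moreover, $(\Delta+n)f_*$ is a multiple of the surface measure of the equator $\{x_d=0\}$. For $k\ge 4$, apply (4) with $\psi(u)=\eta(u)/\big((u-1/k)(u+n/k)\big)$ and integrate over the equator. Together, these facts give, for large $k$,
$$|P_kf_*(x)|\lesssim\frac{k^{-1}}{(1+k|x_d|)^{2}},\qquad \langle f_*,P_kf_*\rangle\asymp\|P_kf_*\|_{L^2}^2\asymp\|P_kf_*\|_{M^{n-1}}^2\asymp k^{-3}. \tag{5}$$

## B Proof of Theorem 1

We first reveal $g$ one frequency band at a time (Lemma 7). On small cubes the revealed field is nearly affine, which reduces each increment to integrals of $\nu$ over half-spaces (Lemma 8). These half-spaces are random, and we bound the moments of their total contribution by local nondeterminism (Lemma 9). Lemma 10 combines the last two steps.

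In this appendix, $\mu_\ell$ are the eigenvalues of the covariance of $g$. Constants depend only on $d,L,\alpha$ and may change from line to line. We write $\langle\xi\rangle=1+|\xi|$.

**Revealing the field.** For dyadic $t\ge1$, let $G_t=\Pi_{\le t}g$ and $\tau_t^2=\operatorname{Var}\big(g(x)-G_t(x)\big)$. By (1), $\tau_t\asymp t^{-3/2}$. With $\Phi$ the standard normal distribution function, set
$$A_t(\nu)=\big\|\Pi_{\le t}\big(\nu\,\Phi(G_t/\tau_t)\big)\big\|_{L^2}.$$

**Lemma 7 (Martingale bound).** *For $q\ge2$,*
$$\|X(\nu)-\mathbb EX(\nu)\|_q\lesssim q^{3/2}\Big(\sum_tt^{-2s}\|A_t(\nu)\|_q^2\Big)^{1/2}.$$

*Proof.* Consider the martingale
$$M_t=\mathbb E[X(\nu)\mid G_t]=\int\nu(x)\,\mathbb E_Z\,\sigma\big(G_t(x)+\tau_tZ\big)\,dx,\qquad M_{1/2}=\mathbb EX(\nu),$$
which converges to $X(\nu)$ in $q$-th mean. Burkholder's (1988) square function inequality and Minkowski's inequality bound the left side of the lemma by $q\big(\sum_t\|M_t-M_{t/2}\|_q^2\big)^{1/2}$.

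The derivative of $M_t$ in $Z_{\ell j}$ is $\sqrt{2\mu_\ell}\,\langle\nu\Phi(G_t/\tau_t),Y_{\ell j}\rangle$. For the variables revealed at step $t$ we have $\mu_\ell\lesssim t^{-2s}$, so the gradient in these variables has norm $\lesssim t^{-s}A_t(\nu)$. We conclude by the Gaussian inequality $\|F-\mathbb EF\|_q\lesssim\sqrt q\,\big\||\nabla F|\big\|_q$ (Pisier, 1986), applied conditionally on the earlier variables. ∎

**Integrals over half-spaces.** The next lemma is deterministic. It concerns a function on $\mathbb R^n$ that oscillates at frequency $\omega$.

**Lemma 8 (Half-space bounds).** *Let $\omega\ge1$ and $V=\omega^{-2n}\sum_{|\beta|\le2n}\partial^\beta V_\beta$, where the $V_\beta$ are smooth and supported in $[-2,2]^n$. Assume $\|V\|_{L^2}^2+\sum_\beta\|V_\beta\|_{L^2}^2\le E$. For $\theta\in\mathbb S^{n-1}$, let $I(b,\theta)=\int_{\theta^\top z>b}V(z)\,dz$, and put $b_0=2\sqrt n$. Then*
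$$\sup|I|^2\lesssim\frac E\omega,\qquad \iint_{|b|\le b_0}|I|^2\,db\,d\theta\lesssim\frac E{\omega^{n+1}},\qquad \sup_{|b|>b_0}|I|^2\lesssim\frac E{\omega^{4n}} .$$

*Proof.* If $|b|>b_0$, then $I$ equals $0$ or $\int V=\omega^{-2n}\int V_0$. This gives the third bound.

For the first bound, replace the indicator of the half-space by a smooth step whose transition has width $1/\omega$. By Cauchy–Schwarz on the transition slab, this changes $I$ by $O(\sqrt{E/\omega})$. Now integrate by parts. The term $\beta=0$ is $O(\omega^{-2n}\sqrt E)$. Every other term is supported on the slab and is $O(\omega^{|\beta|-2n}\sqrt{E/\omega})$.

For the second bound, note that on $|b|\le b_0$, the function $I(\cdot,\theta)$ is the Radon transform of $V$ convolved with $\mathbf 1_{[-2b_0,0]}$. The Fourier slice theorem and Plancherel's identity bound the double integral by a constant times
$$\iint\frac{|\hat V(\lambda\theta)|^2}{\langle\lambda\rangle^2}\,d\lambda\,d\theta\lesssim\sup_{|\xi|\le1}|\hat V(\xi)|^2+\int_{|\xi|\ge1}\frac{|\hat V(\xi)|^2}{|\xi|^{n+1}}\,d\xi .$$
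The supremum is $O(E\omega^{-4n})$. The region $|\xi|\ge\omega$ contributes $O(E\omega^{-n-1})$. So does the region $1\le|\xi|\le\omega$, where $|\hat V|^2\lesssim(|\xi|/\omega)^{4n}\sum_\beta|\hat V_\beta|^2$. ∎

**Random tangent planes.** Cover $\mathbb S$ by the images of $(-1,1)^n$ under finitely many gnomonic charts, each of which maps $\mathbb R^n$ onto an open hemisphere. Fix $t$ and write $\tau=\tau_t$. In each chart, consider the cubes
$$Q=y_Q+t^{-1}[-1,1]^n,\qquad y_Q\in t^{-1}\mathbb Z^n\cap[-1,1]^n,$$
with local variable $z=t(y-y_Q)$. Let $g_Q$ and $v_Q$ be the value and gradient of $g$ at $y_Q$, in the variable $y$. Define $R_Q$ and $K_Q$ by
$$\frac{G_t}\tau=\frac{g_Q+v_Q^\top z/t}\tau+R_Q(z),\qquad K_Q=1+|v_Q|+\|R_Q\|_{C^{5n+1}([-1,1]^n)} .$$

Summing (3) over $\ell>t$ shows that $R_Q(0)$ and $\nabla R_Q(0)$ have variance $O(1)$. Summing it over $\ell\le t$ shows the same for each higher derivative of $R_Q$, at every point. By Taylor's formula and Sobolev embedding, $\mathbb EK_Q\lesssim1$. Since $K_Q-1$ is a seminorm of $g$, Gaussian concentration gives
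$$\|K_Q\|_r\lesssim\sqrt r\qquad(r\ge1). \tag{6}$$

**Lemma 9 (Sums over tangent planes).** *Fix a chart and an exponent $M\ge0$. Let $F_Q:\mathbb R\times\mathbb S^{n-1}\to[0,\infty)$ satisfy*
$$\iint F_Q\le w_Q,\qquad \sup F_Q\le t^\gamma w_Q,\qquad \sum_{|y_Q-y|\le\rho}w_Q\le W\rho^\alpha\quad\text{for all }y\text{ and all }\rho\ge1/t .$$
*Let $\lambda_t=\sum_{j=0}^{\log_2t}2^{j(\gamma-\alpha)}$. Then, for all $c\in\mathbb R$ and $r\ge1$, with constants that also depend on $M$,*
$$\Big\|\sum_QK_Q^M\,F_Q\Big(\frac{c-g_Q}{|v_Q|},\frac{v_Q}{|v_Q|}\Big)\Big\|_r\lesssim r^C\,W\lambda_t^{1-1/r}.$$

*Proof.* By Hölder's inequality, it suffices to treat integer $r$. Denote the summands by $Y_Q$. Fix cubes $Q_1,\dots,Q_r$ with centers $y_i$. Put $\rho_1=1$ and $\rho_i=\min(1,\min_{j<i}|y_i-y_j|)$, so that either $\rho_i=0$ or $\rho_i\ge1/t$. We claim that
$$\mathbb E\prod_iY_{Q_i}\le(Cr)^{Cr}\prod_iw_{Q_i}\max(\rho_i,1/t)^{-\gamma}. \tag{7}$$

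*Extracting independent variables.* Let $\vartheta$ be a smooth bump, equal to $1$ near $0$ and supported in the ball of radius $1/2$. For each $i$ with $\rho_i>0$, define
$$h_{i,0}(y)=\rho_i^{3/2}\,\vartheta\Big(\frac{y-y_i}{\rho_i}\Big),\qquad h_{i,e}(y)=\rho_i^{1/2}\,(y-y_i)_e\,\vartheta\Big(\frac{y-y_i}{\rho_i}\Big)\quad(1\le e\le n),$$
and extend these functions evenly to $\mathbb S$. Their $H^j$ norms are $O(\rho_i^{s-j})$ for integer $j$, so their $H^s$ norms are $O(1)$ by interpolation. As they are even, (1) shows that their norms in the RKHS of $g$ are $O(1)$.

There are at most $r(n+1)$ such functions. Hence, if $\epsilon$ is a small constant times $r^{-1/2}$, the covariance of $g$ dominates $\epsilon^2\sum h_{i,e}\otimes h_{i,e}$. We may therefore write
$$g=g'+\epsilon\sum_{i,e}Z_{i,e}h_{i,e},$$
where $Z$ is a standard Gaussian vector independent of the centered Gaussian field $g'$.

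By Jensen's inequality, (6) also holds for $K_Q(g')$. The same decomposition with a single bump and a constant $\epsilon$, again with Jensen's inequality, gives $K_Q(h_{i,e})\lesssim1$. It follows that $K_Q(g)\lesssim K_Q(g')\langle Z\rangle$.

Set $\tilde F_Q(a,v)=\langle v\rangle^{-n}F_Q\big(\frac{c-a}{|v|},\frac v{|v|}\big)$. Since $\langle v_Q\rangle\le K_Q$, we obtain
$$\prod_iY_{Q_i}\le(Cr)^{Cr}\,e^{|Z|^2/4}\prod_iK_{Q_i}(g')^{M+n}\prod_i\tilde F_{Q_i}(g_{Q_i},v_{Q_i}).$$

*Integrating them out.* When $\rho_i=0$, we bound $\tilde F_{Q_i}$ by $t^\gamma w_{Q_i}$. Otherwise write $Z_i=(Z_{i,0},Z_i')\in\mathbb R\times\mathbb R^n$. The bumps with index $j>i$ vanish near $y_i$, so
$$(g_{Q_i},v_{Q_i})=(a',v')+\epsilon\big(\rho_i^{3/2}Z_{i,0},\ \rho_i^{1/2}Z_i'\big),$$
where $(a',v')$ depends only on $g'$ and on the $Z_j$ with $j<i$.

Substitute $v=\lambda\theta$ and $a=c-\lambda b$, so that $da\,dv=\lambda^n\,db\,d\lambda\,d\theta$. Uniformly in $(a',v')$,
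$$\int\tilde F_{Q_i}\,e^{-|Z_i|^2/4}\,dZ_i\le\frac{1}{\epsilon^{n+1}\rho_i^{(n+3)/2}}\iint F_{Q_i}(b,\theta)\int_0^\infty e^{-\frac{|\lambda\theta-v'|^2}{4\epsilon^2\rho_i}}\,d\lambda\,db\,d\theta\lesssim\epsilon^{-n}\rho_i^{-\gamma}w_{Q_i}.$$
Integrate the $Z_i$ in decreasing order of $i$. Then take the expectation over $g'$, using Hölder's inequality and (6). This proves (7).

*Summing over cubes.* We sum (7) over $Q_r$, then $Q_{r-1}$, and so on. For $i\ge2$, splitting into dyadic annuli around each earlier center gives
$$\sum_{Q_i}w_{Q_i}\max(\rho_i,1/t)^{-\gamma}\lesssim rW\lambda_t .$$
For $i=1$ the sum is $O(W)$. The $r$-th moment is thus at most $(Cr)^{Cr}W^r\lambda_t^{r-1}$. ∎

**One pair of scales.** We can now estimate $A_t$ on a single frequency band.

**Lemma 10.** *Let $t<k$ be dyadic, let $\nu$ have degrees in $(k/2,2k)$, and put $u=kt^{-3/2}$. For $q\ge2$,*
$$t^{-s}\|A_t(\nu)\|_q\lesssim q^Ck^{-s}\|\nu\|_{M^\alpha}\Big(\frac tk+\min(u,u^{-1})\,\lambda_t^{1/2-1/q}\Big).$$

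*Proof.* Let $\omega=k/t$ and $\nu_j=k^{2j}(-\Delta)^{-j}\nu$. Set $e_Q=\int_{2Q}(\nu_0^2+\nu_n^2+\nu_{2n}^2)$, where $2Q$ is the doubled cube. By the multiplier bound of Appendix A,
$$\sum_{|y_Q-y|\le\rho}e_Q\lesssim\rho^\alpha\|\nu\|_{M^\alpha}^2\qquad(\rho\ge1/t). \tag{8}$$

*Step 1: localization.* Take a smooth partition of unity $(\chi_Q)$ subordinate to the cubes, with $z$-derivatives bounded uniformly in $t$. Let $\phi$ have degree at most $t$. Sobolev embedding on each cube and Bernstein's inequality give
$$\sum_Q\|\chi_Q\phi\|_{C^{5n+1}}^2\lesssim t^n\|\phi\|_{L^2}^2,$$
where the norms on the left are taken in the variable $z$. By duality,
$$A_t(\nu)^2\lesssim t^n\sum_Q\sup_\zeta\big|\langle\nu,\zeta\,\Phi(G_t/\tau)\rangle\big|^2, \tag{9}$$
where $\zeta$ ranges over smooth functions supported in $Q$ with $\|\zeta\|_{C^{5n+1}}\le1$. It suffices to bound the contribution of one chart.

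*Step 2: reduction to half-spaces.* Write $\xi_Q(z)=(g_Q+v_Q^\top z/t)/\tau$. Let $j=0$ if $u\le1$, and $j=n$ otherwise. We claim that
$$\langle\nu,\zeta\,\Phi(G_t/\tau)\rangle=u^{-2j}\big\langle\nu_j,\Psi(z,\xi_Q(z))\big\rangle,\qquad \Psi(z,\xi)=\sum_{i=0}^{2n}\zeta_i(z)\,\Phi^{(i)}\big(\xi+R_Q(z)\big),$$
for some $\zeta_i$ supported in $[-1,1]^n$ with $\|\zeta_i\|_{C^{3n+1}}\lesssim K_Q^{2n}$.

For $j=0$ this is immediate. For $j=n$, move the operator $k^{-2n}(-\Delta)^n$ onto $\zeta\Phi(G_t/\tau)$. In the variable $z$, this operator is $\omega^{-2n}$ times an operator of order $2n$ with uniformly smooth coefficients. The $z$-derivatives of $\xi_Q+R_Q$ of orders $1$ to $5n+1$ are $O(K_Qt^{1/2})$. The claim follows from the chain rule and the identity $\omega^{-2n}t^n=u^{-2n}$.

We have $\Psi(z,-\infty)=0$ and $\|\partial_\xi\Psi(\cdot,\xi)\|_{C^{3n+1}}\lesssim K_Q^C\langle\xi\rangle^{-2}$. Let $\chi$ be a cutoff equal to $1$ on $[-1,1]^n$ and supported in $(-2,2)^n$. A Fourier expansion on $[-\pi,\pi]^n$ gives
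$$\Psi(z,\xi_Q(z))=\sum_{m\in\mathbb Z^n}\int c_m(\xi)\,\chi(z)e^{im^\top z}\,\mathbf 1\{\xi_Q(z)>\xi\}\,d\xi,\qquad |c_m(\xi)|\lesssim\frac{K_Q^C}{\langle m\rangle^{3n+1}\langle\xi\rangle^2}.$$

Let $J$ be the density of the uniform measure in the chart. The function $V=\chi e^{im^\top z}J\nu_j$ of $z$ is deterministic. Since $\nu_j=k^{-2n}(-\Delta)^n\nu_{j+n}$, Leibniz's rule shows that $V$ satisfies the hypotheses of Lemma 8 with $E\lesssim\langle m\rangle^{4n}t^ne_Q$. Let $I_{Q,m}$ denote its half-space integrals.

The set $\{\xi_Q(z)>\xi\}$ is the half-space with normal $v_Q/|v_Q|$ and offset $t(\tau\xi-g_Q)/|v_Q|$. Inserting the expansion into (9) and using Minkowski's inequality, we get
$$A_t(\nu)\lesssim u^{-2j}\sum_m\int\bigg(\sum_QK_Q^C\,t^{-n}\Big|I_{Q,m}\Big(t\,\frac{\tau\xi-g_Q}{|v_Q|},\frac{v_Q}{|v_Q|}\Big)\Big|^2\bigg)^{1/2}\frac{d\xi}{\langle m\rangle^{3n+1}\langle\xi\rangle^2}. \tag{10}$$

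*Step 3: moments.* Fix $m$ and $\xi$, and let $F_Q(b,\theta)=t^{-n}|I_{Q,m}(tb,\theta)|^2\,\mathbf 1\{t|b|\le b_0\}$. Lemma 8 gives
$$\iint F_Q\lesssim\langle m\rangle^{4n}t^nk^{-n-1}e_Q,\qquad \sup F_Q\lesssim\langle m\rangle^{4n}\frac tk\,e_Q .$$
The ratio of the second bound to the first is $k^nt^{1-n}=u^nt^\gamma$. By (8), Lemma 9 therefore applies with $c=\tau\xi$, $r=q/2$ and
$$W\lesssim\langle m\rangle^{4n}\,t^nk^{-n-1}\max(1,u)^n\,\|\nu\|_{M^\alpha}^2 .$$

In the sum over $Q$ in (10), the terms with $t|b|>b_0$ contribute at most a constant times $\langle m\rangle^{4n}\omega^{-4n}\sum_QK_Q^Ce_Q$. We bound this using (6) and (8). The sum over $m$ and the integral over $\xi$ converge, so
$$\|A_t(\nu)\|_q\lesssim q^C\|\nu\|_{M^\alpha}\Big(\omega^{-2n}+u^{-2j}\max(1,u)^{n/2}\,t^{n/2}k^{-(n+1)/2}\,\lambda_t^{1/2-1/q}\Big).$$
Finally, $t^{-s}\omega^{-2n}\le k^{-s}/\omega$ and $t^{n/2-s}k^{-(n+1)/2}=k^{-s}u$. For $u>1$ we also have $u^{1-3n/2}\le u^{-1}$. The lemma follows. ∎

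**End of the proof.** For $t\ge k$, the trivial bound $A_t(P_k\nu)\le\|P_k\nu\|_{L^2}\lesssim\|P_k\nu\|_{M^\alpha}$ suffices. For $t<k$, the condition $\gamma-\alpha\le1$ gives $\lambda_t\lesssim\Lambda(k)\max(1,u^{-2/3})$, where $u=kt^{-3/2}$. Hence, by Lemma 10,
$$t^{-s}\|A_t(\nu)\|_q\lesssim q^C\sum_k\Big(\min\Big(\frac tk,\frac kt\Big)+\min\big(u^{2/3},u^{-1}\big)\Big)\,k^{-s}\Lambda(k)^{1/2-1/q}\|P_k\nu\|_{M^\alpha}.$$
The matrix in parentheses has bounded row and column sums over dyadic $t$ and $k$. By Schur's test it is bounded on $\ell^2$. Theorem 1 now follows from Lemma 7 and the bound $|\mathbb EX(\nu)|\lesssim\|P_1\nu\|_{L^2}$. ∎

## C Other Proofs

Constants may now also depend on $p$, except in Section C.5. By the closed graph theorem, any inclusion between the Banach spaces considered below is continuous.

### C.1 Proof of Proposition 2

We use a Knapp-type example, namely a small piece of the kink of $f_*$. Let $\rho=\delta k^{-2/3}$ for a small constant $\delta$, and set
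$$\nu_0=\mathbf 1_{B(e_1,\rho)}P_kf_*,\qquad \nu=P_k\nu_0 .$$
By (5), half of the mass of $(P_kf_*)^2$ lies in a band $|x_d|\le C/k$. This function depends only on $x_d$, and for large $k$ the band is covered by $O(\rho^{1-n})$ copies of the ball rotated about $e_d$. Together with the pointwise bound in (5), this gives
$$\langle f_*,\nu\rangle=\|\nu_0\|_{L^2}^2\gtrsim\rho^{n-1}k^{-3},\qquad \|\nu_0\|_{L^1}\lesssim\rho^{n-1}k^{-2},\qquad \|\nu\|_{M^\alpha}^2\lesssim\rho^{n-1-\alpha}k^{-3}.$$

Let $w^\top x$ be the linear function with the same value and gradient as $g$ at $e_1$. By (1), $w$ is a nondegenerate Gaussian vector. With $\theta=\operatorname{dist}(x,e_1)$, estimate (3) gives
$$\operatorname{Var}\big(g(x)-w^\top x\big)\lesssim\sum_{\ell\ge1}\min(\theta^4,\theta^2\ell^{-2})\lesssim\theta^3 .$$

Consider the event that $|w_1|\le\rho^{3/2}$, $|w_i|\le\rho^{1/2}$ for $1<i<d$, and $1\le w_d\le2$. It has probability $\gtrsim\rho^\gamma$. On this event,
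$$\mathbb E\big[\,|g(x)-w_dx_d|\ \big|\ w\big]\lesssim(\rho+\theta)^{3/2}.$$
Since $\sigma$ is Lipschitz and $\rho\ge1/k$ for large $k$, (4) then yields
$$\mathbb E[X(\nu)\mid w]\ge\langle f_*,\nu\rangle-C\rho^{3/2}\|\nu_0\|_{L^1}\gtrsim\rho^{n-1}k^{-3},$$
provided $\delta$ is small enough. By Jensen's inequality, $\|X(\nu)\|_q\gtrsim\rho^{n-1+\gamma/q}k^{-3}$. Dividing by the bound on $\|\nu\|_{M^\alpha}$ gives the result. ∎

### C.2 Proof of Corollary 3

(a) Let $h\in\mathcal H^{L-1}$ have norm $1$. There is a standard Gaussian variable $Z$, linear in $g$, with $\mathbb E[Zg(x)]=h(x)$. We have $\sigma(u)=(u+|u|)/\sqrt2$, and the law of $(Z,g)$ is symmetric. Therefore
$$\mathbb E[\operatorname{sign}(Z)\,\sigma(g(x))]=\tfrac1{\sqrt2}\,\mathbb E[\operatorname{sign}(Z)\,g(x)]=h(x)/\sqrt\pi .$$
For $p\ge2$ this shows that
$$\mathcal H^{L-1}\subset\mathcal F_\infty^L\subset\mathcal F_p^L\subset\mathcal H^L, \tag{11}$$
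and the claim follows from Section 2.1.

(b) We have $H^s=\mathcal F_2^L\subset\mathcal F_p^L$. If equality held, (2) would give $\|X(\nu)\|_q\lesssim\|\nu\|_{H^{-s}}$. Since $q>2$, this contradicts Proposition 2 with $\alpha=0$.

For the second inclusion, let $T_ka=P_k\mathbb E[a\sigma(g)]$, and take $1<p_0<p$ with conjugate exponent $q_0$. Theorem 1 with $\alpha=n\ge\gamma$ gives
$$\|X(P_k\nu)\|_{q_0}\lesssim k^{-s}\log(2k)\,\|\nu\|_{L^\infty}.$$
By duality and Nikolskii's inequality, $T_k:L^{p_0}\to L^{p_0}$ has norm $\lesssim k^{-s+n/q_0}\log 2k$. Its norm from $L^2$ to $L^2$ is $O(k^{-s})$. Interpolating, with $p_0$ close to $1$, gives
$$\|P_kf\|_{L^p}\lesssim k^{-s+\varepsilon/2}\|f\|_{\mathcal F_p^L}.$$
Summing over $k$ shows that $f\in W^{s-\varepsilon,p}$. ∎

### C.3 Proof of Corollary 4

All lower bounds come from the following consequence of (2):
$$\mathrm{err}_p^L(R)\ge\frac{\langle f_*,\nu\rangle-R\,\|X(\nu)\|_q}{\|\nu\|_{L^2}}. \tag{12}$$
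For the upper bounds we use $f_k=\sum_\ell\eta_0(\ell/k)\Pi_\ell f_*$, which satisfies $\|f_*-f_k\|_{L^2}\lesssim k^{-3/2}$.

*Deep features.* By (11), $\|f_k\|_{\mathcal F_p^L}\lesssim\|f_k\|_{\mathcal H^{L-1}}\lesssim k^{n/2}$ for every $p$. This gives the upper bound $R^{-3/n}$.

For $p\le2$, take $\nu=P_kf_*$. Theorem 1 with $\alpha=n-1$ and (5) give
$$\|X(\nu)\|_q\le Cq^Ck^{-3-n/2}\Lambda(k)^{1/2-1/q},\qquad C=C(d,L). \tag{13}$$
By (12), the error is $\gtrsim k^{-3/2}$ whenever $R$ is at most a small constant times $k^{n/2}\Lambda(k)^{1/q-1/2}$. If $d\ge6$, then $n-1>\gamma$ and $\Lambda=1$. If $d\le5$, then $\Lambda(k)\lesssim k^{(4-n)/3}\log2k$. For $p=2$ the factor involving $\Lambda$ disappears, and the case $p>2$ follows by monotonicity in $p$.

*Shallow features.* Let $Ta(x)=\int_{\mathbb S}a(\theta)\sigma(\theta^\top x)\,d\theta$. This operator is diagonal in spherical harmonics. By (1), its eigenvalues have modulus $\asymp(1+\ell)^{-s}$ for even $\ell$.

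We have $f_k=T\mathcal K(e_d,\cdot)$, where $\mathcal K$ is the kernel of the multiplier $\eta_0(\ell/k)$. Taking the coefficient $\mathcal K(e_d,w/|w|)/\mathbb E|w|$ and using (4) gives $\|f_k\|_{\mathcal F_p^2}\lesssim k^{n/q}$. This proves the upper bound.

Conversely, let $\psi$ be the even part of the kernel of $P_k$ centered at $e_d$, and let $\nu$ be the even polynomial with $T\nu=\psi$. Then $X(\nu)=|w|\,\psi(w/|w|)$, and
$$\langle f_*,\nu\rangle=\psi(e_d)\asymp k^n,\qquad \|X(\nu)\|_q\lesssim k^{n-n/q},\qquad \|\nu\|_{L^2}\lesssim k^{n+3/2}.$$
By (12), the error is $\gtrsim k^{-3/2}$ when $R$ is at most a small constant times $k^{n/q}$.

*Separation.* For $p<2$, the inclusion $\mathcal F_p^2\subset\mathcal F_p^L$ would give $\mathrm{err}_p^L(CR)\le\mathrm{err}_p^2(R)$, which contradicts the rates. The odd part of a function in $\mathcal F_p^2$ is linear and belongs to both spaces, so a separating function can be taken even.

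For $p>2$, (11) gives $\mathcal F_p^2\subset\mathcal H^2\subset\mathcal F_p^L$. If $\mathcal F_p^2$ contained all even functions of $H^s$, it would equal $\mathcal H^2$. We would then have $\mathrm{err}_p^2(R)\lesssim R^{-3/n}$, which is false since $q<2$. ∎

### C.4 Proof of Corollary 5

Only the forward implication needs proof. Choose $\delta>0$ such that $f(x)=0$ when $|Ux|\ge1-4\delta$. Let $\chi$ be a smooth function of $Ux$, equal to $1$ where $|Ux|\le1-4\delta$ and to $0$ where $|Ux|\ge1-3\delta$.

Given a smooth $\psi$, let $\bar\psi$ be its average over the rotations fixing the rows of $U$, and put $\nu=\chi\bar\psi$. Then
$$\langle f,\psi\rangle=\langle f,\nu\rangle,\qquad \|\nu\|_{H^{-s}}\lesssim\|\psi\|_{H^{-s}} .$$

Let $\alpha=n-r$, which exceeds $\gamma$ because $d\ge2r+4$. We claim that
$$\|P_k\nu\|_{M^\alpha}\lesssim\|P_k\nu\|_{L^2}+\|\nu\|_{H^{-s}} .$$
Balls of radius $\rho\ge\delta$ are controlled by the first term. For a ball $B(x,\rho)$ with $\rho<\delta$, there are two cases.

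- If $|Ux|\le1-\delta$, the orbit of $x$ is an $\alpha$-dimensional sphere whose radius is bounded below. The ball thus has $\gtrsim\rho^{-\alpha}$ disjoint rotated copies, all carrying the same mass of $(P_k\nu)^2$.
- Otherwise the ball is at distance at least $\delta$ from the support of $\nu$. By (4) and its version for derivatives, $|P_k\nu|\lesssim\|\nu\|_{H^{-s}}$ on the ball.

This proves the claim. Theorem 1 now gives $\|X(\nu)\|_q\lesssim\|\nu\|_{H^{-s}}$. By (2), $|\langle f,\psi\rangle|\lesssim\|f\|_{\mathcal F_p^L}\|\psi\|_{H^{-s}}$, so $f\in H^s$.

For the last assertion, take an even function $a\in L^p\setminus L^2$ of $\theta_d$, supported near $\pm e_d$. Then $Ta$ lies in $\mathcal F_p^2\setminus H^s$, depends only on $x_d$, and is smooth where $|x_d|>1/4$. Cutting it off symmetrically near the poles changes it by a smooth even function, which belongs to both spaces. ∎

### C.5 Proof of Corollary 6

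Let $\nu=P_kf_*$ and $q=2+2\log m$. By Markov's inequality, a union bound and (13), with probability at least $1-1/m$,
$$\max_j|\langle\sigma(g_j),\nu\rangle|\le e\,\|X(\nu)\|_q\lesssim(\log2m)^Ck^{-3-n/2}.$$
Choose $k$ so that $k^{n/2}$ is of the order of a large constant times $R(\log2m)^C$. By (5), every admissible $f$ then satisfies $\langle f_*-f,\nu\rangle\gtrsim k^{-3}$. Hence $\|f_*-f\|_{L^2}\gtrsim k^{-3/2}$, which is the stated bound.

For $L=2$ and $\theta\le\pi$, each $w_j$ satisfies $|w_j|\ge1$ and $\operatorname{dist}(w_j/|w_j|,e_d)\le\theta$ with probability $\gtrsim\theta^n$. For large $m$, take $\theta=C(\log m/m)^{1/n}$. Such an index $j$ then exists with probability at least $1-1/m$. The function $\sigma(w_j^\top x)/|w_j|$ uses budget at most $1$ and has error $O(\theta)$. For bounded $m$, the choice $f=0$ suffices. ∎
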